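# On the simultaneous approximation of biconjugates

Claude

*Autonomous unpublished manuscript*

## Introduction

Throughout, $E$ is a real Banach space, $B^*$ is the closed unit ball of $E^*$, and $\mathbb N=\{1,2,\dots\}$. Following Fitzpatrick and Simons [10], we denote by $\mathcal{PCLSC}(E)$ the set of proper convex lower semicontinuous functions on $E$, and by $\mathcal{CC}(E)$ the subset of those that are real valued and continuous. For $f\in\mathcal{PCLSC}(E)$, the *conjugate* and *biconjugate* of $f$ are given by
$$f^*(x^*):=\sup_{x\in E}\big[\langle x,x^*\rangle-f(x)\big],\qquad f^{**}(t^{**}):=\sup_{x^*\in E^*}\big[\langle x^*,t^{**}\rangle-f^*(x^*)\big].$$
We regard $E$ as a subspace of $E^{**}$. Then
$$f^{**}\text{ is weak* lower semicontinuous on }E^{**},\text{ and }f^{**}=f\text{ on }E.\tag{0.1}$$

Corollary 7 of [10] states that if $g_0\in\mathcal{PCLSC}(E)$ and $g_1,\dots,g_m\in\mathcal{CC}(E)$ then
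$$(g_0\vee\dots\vee g_m)^{**}=g_0^{**}\vee\dots\vee g_m^{**}\text{ on }E^{**},\tag{0.2}$$
where $\vee$ is the pointwise maximum. Other proofs and other regularity conditions were found by Boţ and Wanka [5], Zălinescu [17] and Boţ and Grad [4]; see [8] for sums. The formula does not extend as it stands to infinite families. On $c_0$, the functions $g_k(x):=1-x(k)$ have supremum at least $1$, while all their biconjugates vanish at $(1,1,\dots)$. Correa, Hantoute and López ([9], Theorem 9) recently found the correction terms for a countable supremum that has a point of continuity.

There is an equivalent form of (0.2) that does concern infinite families. Let $\mathcal G\subset\mathcal{PCLSC}(E)$ and $t^{**}\in E^{**}$. We call a net $(x_d)_{d\in D}$ in $E$ a *recovery net* for $\mathcal G$ at $t^{**}$ if
$$g(x_d)\to g^{**}(t^{**})\text{ in }\mathbb R\cup\{\infty\}\quad\text{for all }g\in\mathcal G.$$
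A recovery net for $\mathcal{CC}(E)$ will be called *universal*. Such a net converges weak* to $t^{**}$, since $E^*\subset\mathcal{CC}(E)$. By (0.1) and Lemma 2 below, (0.2) is equivalent to the following statement:
$$\text{for all }f\in\mathcal{PCLSC}(E),\ \mathcal{CC}(E)\cup\{f\}\text{ has a recovery net at every point of }E^{**}.\tag{0.3}$$
Nets of this kind underlie Simons's topology $\mathcal T_{\mathcal{CLB}}(E^{**})$ and his theorem that subdifferentials are of "type (ED)" (see [16]), which strengthens a theorem of Gossez [13].

The net supplied by (0.2) is indexed by all finite sets of functions. For *linear* functions one can often do far better: Odell and Rosenthal [14] proved that a sequence suffices when $E$ is separable and contains no copy of $\ell^1$. We determine how far (0.3) can be improved in this direction when $E$ is **separable**.

The first answer is that, outside $E$, sequences always miss by a definite amount. Theorem 4 implies that, for every $t^{**}\in E^{**}$ and every sequence $(x_n)$ in $E$,
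$$\sup_g\ \limsup_{n\to\infty}|g(x_n)-g^{**}(t^{**})|\ \ge\ \tfrac13\operatorname{dist}(t^{**},E),\tag{0.4}$$
where $g$ runs over the convex $1$–Lipschitz functions. An example in Remark 5 shows that the constant $\frac13$ is best possible.

Next we identify the index sets that do work. Say that a directed set $D$ *dominates* a directed set $D'$ if there is an order preserving map $D\to D'$ with cofinal range. In that case, every net indexed by $D'$ has a subnet indexed by $D$. We order $\mathbb N^{\mathbb N}$ coordinatewise, and we order the set $\mathcal K(X)$ of compact subsets of a space $X$ by inclusion. Theorem 10 shows that the index set of a universal recovery net at any $t^{**}\notin E$ dominates $\mathbb N^{\mathbb N}$. It also shows that $\mathbb N^{\mathbb N}$ itself can be used exactly when $t^{**}$ is the weak* limit of a sequence in $E$.

Call $D$ *adequate* for $E$ if it indexes a universal recovery net at every point of $E^{**}$. Theorem 11 describes all the adequate sets. Theorem 14 gives the least number of continuous convex functions that can fail to have a recovery sequence at some point. For separable $E$, the results are as follows.

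| $E$ | adequate $D$ | least size of an adequate $D$ | least size of a family with no recovery sequence |
|---|---|---|---|
| reflexive | all | $1$ | no such family |
| nonreflexive, not containing $\ell^1$ | those that dominate $\mathbb N^{\mathbb N}$ | $\mathfrak d$ | $\mathfrak b$ |
| containing $\ell^1$ | those that dominate $\mathcal K(X)$ for all $X\subset[0,1]$ | $\mathfrak c$ | $\mathfrak p_{\rm co}$ |

Here $\mathfrak c=2^{\aleph_0}$, $\mathfrak d$ is the least size of a cofinal subset of $\mathbb N^{\mathbb N}$, and $\mathfrak b$ is the least size of an unbounded subset of $\mathbb N^{\mathbb N}$. A set $S\subset\mathbb N^{\mathbb N}$ is called *bounded by* $\tau$ if each $\sigma\in S$ satisfies $\sigma(k)\le\tau(k)$ for all large $k$ (see [2]). The cardinal $\mathfrak p_{\rm co}$, defined before Lemma 13, is a convex version of the pseudo-intersection number, which comes from the work of Borodulin-Nadzieja and Farkas [3].

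All the entries of the table are proved in ZFC. They imply that ZFC does not decide whether every family of $\aleph_1$ continuous convex functions on $c_0$ has a recovery sequence at each point (Remark 15). Corollary 12 transfers the description of the index sets to the Gossez–Simons approximation of subdifferentials. Remarks 16 and 17 explain what happens without continuity and without separability.

We know of no earlier bounds for the nets in (0.3). Our method is to translate the problem into one about compact subsets of a subset of $B^*\times\mathbb R$, and on that side we borrow several ideas. Christensen [7] proved that a separable metrizable space $X$ is Polish exactly when $\mathbb N^{\mathbb N}$ dominates $\mathcal K(X)$, and Lemma 9 adapts a standard proof of his theorem. The metric fan behind Lemma 6 and the Bernstein sets in Theorem 11 are familiar tools in the study of $\mathcal K(X)$; see [11] and [12]. A classification in a similar spirit, for the weakly compact subsets of a Banach space, was given in [1].

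Besides (0.2), we need the following classical results. Parts (a) and (b) come from [14], where (b) is derived from Baire's description of the functions of the first class. Part (c) is due to Pełczyński [15].

**Theorem 1.** *Let $E$ be separable.*

*(a) Every element of $E^{**}$ is the weak\* limit of a sequence in $E$ if, and only if, $E$ does not contain $\ell^1$.*

*(b) If $t^{**}\in E^{**}$ is not such a limit, then there exist a nonempty weak\* closed set $P\subset B^*$ and numbers $a<b$ such that $\{x^*\in P:\langle x^*,t^{**}\rangle<a\}$ and $\{x^*\in P:\langle x^*,t^{**}\rangle>b\}$ are both weak\* dense in $P$.*

*(c) If $E$ contains $\ell^1$, then there is a bounded linear map of $E$ onto $C[0,1]$.*

## The error of a sequence

From now on, $E^*$ carries its weak* topology unless the norm is mentioned. Thus $B^*$ is compact, and it is metrizable when $E$ is separable.

**Lemma 2.** *Let $t^{**}\in E^{**}$, $g_0\in\mathcal{PCLSC}(E)$ and $g_1,\dots,g_m\in\mathcal{CC}(E)$. Let $r_0,\dots,r_m$ be real numbers with $r_i>g_i^{**}(t^{**})$. Then there exists $x\in E$ such that $g_i(x)<r_i$ for all $i$.*

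**Proof.** Put $h:=\max_i(g_i-r_i)$. From (0.2), $\inf_Eh=-h^*(0)\le h^{**}(t^{**})<0$. ▌

By including linear functionals and the norm among the $g_i$, we can also place $x$ in a given weak* neighborhood of $t^{**}$ and require that $\|x\|<\|t^{**}\|+1$.

If $L$ is a nonempty compact subset of $E^*\times\mathbb R$, we define a Lipschitz convex function by
$$h_L(x):=\max_{(x^*,s)\in L}\big[\langle x,x^*\rangle-s\big]\quad(x\in E).$$
Case (b) of the next lemma is an instance of Choquet's barycentric formula for affine functions of the first class.

**Lemma 3.** *Let $L$ be as above and $t^{**}\in E^{**}$. Suppose that either*

*(a) $L$ is a countable union of compact convex sets, or*

*(b) $t^{**}$ is the weak\* limit of a sequence in $E$.*

*Then*
$$h_L^{**}(t^{**})=\sup_{(x^*,s)\in L}\big[\langle x^*,t^{**}\rangle-s\big].\tag{3.1}$$

**Proof.** Write $\varphi(x^*,s):=\langle x^*,t^{**}\rangle-s$. Since $L$ is bounded, its closed convex hull $L'$ is compact, and $h_{L'}=h_L$. The function $x^*\mapsto\inf\{s:(x^*,s)\in L'\}$ is proper, convex and weak* lower semicontinuous, so it equals $h_L^*$ by the Fenchel–Moreau theorem. Hence $h_L^{**}(t^{**})=\sup_{L'}\varphi$.

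Let $\omega\in L'$. Then $\omega$ is the barycenter of a Radon probability measure $\mu$ on $L$. We must show that $\varphi(\omega)\le\sup_L\varphi$.

In case (a), write $\mu=\sum_i\lambda_i\mu_i$, where $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and each $\mu_i$ is a probability measure on a compact convex subset of $L$. The barycenter $\omega_i$ of $\mu_i$ lies in $L$, and $\omega=\sum_i\lambda_i\omega_i$ in norm. Thus $\varphi(\omega)=\sum_i\lambda_i\varphi(\omega_i)\le\sup_L\varphi$.

In case (b), $\varphi$ is the pointwise limit on $L'$ of a uniformly bounded sequence of continuous affine functions. By dominated convergence, $\varphi(\omega)=\int_L\varphi\,d\mu\le\sup_L\varphi$. ▌

In particular, if $y_k^*\to0$ weak*, then case (a) gives
$$g=\sup_k|\langle\cdot,y_k^*\rangle|\text{ on }E\quad\Longrightarrow\quad g^{**}=\sup_k|\langle y_k^*,\cdot\rangle|\text{ on }E^{**}.\tag{3.2}$$

**Theorem 4.** *Let $E$ be separable, and let $t^{**},t_1^{**},t_2^{**},\ldots\in E^{**}$. Put*
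$$\eta:=\sup_g\ \limsup_{n\to\infty}|g^{**}(t_n^{**})-g^{**}(t^{**})|,$$
*where $g$ runs over the convex $1$–Lipschitz functions on $E$. Then*
$$\limsup_{n\to\infty}\|t_n^{**}-t^{**}\|\le3\eta.\tag{4.1}$$

**Proof.** Assume that $\eta<\infty$, and let $\delta$ be a real number smaller than the left side of (4.1). After passing to a subsequence, we have $x_n^*\in B^*$ such that $\langle x_n^*,t_n^{**}-t^{**}\rangle>\delta$, the sequence $(x_n^*)$ converges weak*, and the numbers $\langle x_n^*,t^{**}\rangle$ converge.

Each $x_k^*$ is a convex $1$–Lipschitz function. So we can choose $n_1<n_2<\cdots$ such that
$$|\langle x_k^*,t_{n_k}^{**}-t^{**}\rangle|<\eta+1/k.$$
Put $y_k^*:=\frac12(x_{n_k}^*-x_k^*)\in B^*$. Then $y_k^*\to0$ weak*, $\langle y_k^*,t^{**}\rangle\to0$, and
$$\liminf_{k\to\infty}\,\langle y_k^*,t_{n_k}^{**}\rangle\ge\tfrac12(\delta-\eta).$$
The function $g_m:=\sup_{k\ge m}|\langle\cdot,y_k^*\rangle|$ is convex and $1$–Lipschitz. Consequently, from (3.2),
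$$\eta\ge\tfrac12(\delta-\eta)-\sup_{k\ge m}|\langle y_k^*,t^{**}\rangle|.$$
Letting $m\to\infty$ gives $\delta\le3\eta$. ▌

Taking $t_n^{**}\in E$, we obtain (0.4).

**Remark 5.** The constants in (4.1) and (0.4) cannot be improved. Let $E:=c_0$ and $e:=(1,1,\dots)\in E^{**}$. Let $x_n(j):=\frac23$ for $j\le n$, and $x_n(j):=0$ for $j>n$. Then $\|x_n-e\|=\operatorname{dist}(e,E)=1$. We claim that every convex $1$–Lipschitz function $g$ satisfies
$$\limsup_{n\to\infty}|g(x_n)-g^{**}(e)|\le\tfrac13.\tag{5.1}$$
Since $\operatorname{dom}g^*\subset B^*$, the function $g^{**}$ is $1$–Lipschitz. So, from (0.1),
$$\liminf_ng(x_n)\ge g^{**}(\tfrac23e)\ge g^{**}(e)-\tfrac13.$$

For the upper estimate, let $r>g^{**}(e)$. If $p<q$, call $v\in c_0$ a *$(p,q)$–step* if $\|v\|\le2$, $g(v)<r$, $v(j)=1$ for $j\le p$, and $v(j)=0$ for $j>q$. For every $p$, there is a $(p,q)$–step for some $q$. Indeed, if $g^{**}(e)<r'<r$, Lemma 2 gives $x$ with $g(x)<r'$, $\|x\|<2$ and $|x(j)-1|<r-r'$ for $j\le p$. Now replace the first $p$ coordinates of $x$ by $1$ and delete a sufficiently remote tail.

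Fix $m\in\mathbb N$, and choose $(p_i,q_i)$–steps $v_i$ for $1\le i\le2m$, with $q_i\le p_{i+1}$. Given $n\ge q_{2m}$, continue in the same way up to $i=3m$, starting from $p_{2m+1}:=n$. Let $c$ be the average of $v_1,\dots,v_{3m}$, so that $g(c)<r$.

For each $j$, at most one of the numbers $v_i(j)$ lies outside $\{0,1\}$. If $j\le n$, the last $m$ of them equal $1$, so $\frac13-\frac1m\le c(j)\le1+\frac1m$. If $j>n$, the first $2m$ of them vanish, so $|c(j)|\le\frac13+\frac1m$. Thus $\|x_n-c\|\le\frac13+\frac1m$, and
$$g(x_n)\le r+\tfrac13+\tfrac1m\quad\text{for all }n\ge q_{2m}.$$
This proves (5.1).

## The index set of a net

We begin with the lower bound.

**Lemma 6.** *Let $E$ be separable and $t^{**}\in E^{**}\setminus E$. Then there exist $w_k^*\in E^*$ $(k\in\mathbb N)$ and continuous seminorms $g_\sigma$ $(\sigma\in\mathbb N^{\mathbb N})$ with the following property. If $S\subset\mathbb N^{\mathbb N}$ and $(x_d)_{d\in D}$ is a recovery net at $t^{**}$ for*
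$$\{w_k^*:k\in\mathbb N\}\cup\{g_\sigma:\sigma\in S\},\tag{6.1}$$
*then there is an order preserving map $\Phi:D\to\mathbb N^{\mathbb N}$ such that each $\sigma\in S$ satisfies $\sigma\le\Phi(d)$ for some $d\in D$.*

**Proof.** By the Banach–Dieudonné theorem, $t^{**}$ is not continuous on the metrizable space $B^*$. Taking differences and rescaling, we obtain a weak* null sequence $(w_k^*)$ with $\langle w_k^*,t^{**}\rangle=1$ for all $k$. Put
$$g_\sigma(x):=\sup\big\{|\langle x,w_k^*-w_{k+j}^*\rangle|:\ k\in\mathbb N,\ 1\le j\le\sigma(k)\big\}.$$
Only finitely many $j$ occur for each $k$, so the functionals in this supremum form a weak* null sequence. They are all annihilated by $t^{**}$. From (3.2), $g_\sigma^{**}(t^{**})=0$.

Given the net, let $\Phi(d)(k)$ be the least $j\in\mathbb N$ such that
$$|\langle x_{d'},w_k^*-w_{k+j}^*\rangle|>\tfrac12\quad\text{for some }d'\ge d.$$
Such a $j$ exists: there is $d'\ge d$ with $\langle x_{d'},w_k^*\rangle>\frac12$, and $\langle x_{d'},w_{k+j}^*\rangle\to0$ as $j\to\infty$. Increasing $d$ leaves fewer choices for $d'$, so $\Phi$ preserves order. If $\sigma\in S$, there is $d$ such that $g_\sigma(x_{d'})\le\frac12$ for all $d'\ge d$. Then $\Phi(d)(k)>\sigma(k)$ for all $k$. ▌

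We now turn to the construction of nets. Given $t^{**}\in E^{**}$, put $R:=\|t^{**}\|+1$. Let $\mathcal C$ be the family of convex subsets of $\{x\in E:\|x\|\le R\}$ whose weak* closures in $E^{**}$ contain $t^{**}$. An element of $\mathcal{CC}(E)$ may be unbounded on bounded sets, and this is the reason for the rate of convergence required in the next lemma.

**Lemma 7.** *Let $t^{**}\in E^{**}$, $f\in\mathcal{PCLSC}(E)$ and $\mathcal G\subset\mathcal{CC}(E)$. Then there is a nonempty family $\mathcal C_0\subset\mathcal C$, with $|\mathcal C_0|\le\max\{|\mathcal G|,\aleph_0\}$, that has the following property. Suppose that $y_d\in E$ and $\varepsilon_d\in(0,1)$ $(d\in D)$ satisfy*
$$\varepsilon_d\to0,\qquad\limsup_df(y_d)\le f^{**}(t^{**}),\qquad\frac{\operatorname{dist}(y_d,C)}{\varepsilon_d}\to0\quad(C\in\mathcal C_0).\tag{7.1}$$
*Then $\mathcal G\cup\{f\}$ has a recovery net at $t^{**}$ indexed by $D$.*

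**Proof.** For each $g\in\mathcal G\cup\{f\}$, choose a countable set $W_g\subset\operatorname{dom}g^*$ such that
$$g^{**}(t^{**})=\sup_{x^*\in W_g}\big[\langle x^*,t^{**}\rangle-g^*(x^*)\big].\tag{7.2}$$
Let $\mathcal G'$ be the union of $\mathcal G$ and all the sets $\pm W_g$. Let $\mathcal C_0$ consist of the sets
$$C(g,r):=\{x\in E:\ \|x\|\le R,\ g(x)\le r\},$$
where $g\in\mathcal G'$ and $r>g^{**}(t^{**})$ is rational. They belong to $\mathcal C$ by Lemma 2.

Assume (7.1), fix $a\in\operatorname{dom}f$, and put $x_d:=(1-\varepsilon_d)y_d+\varepsilon_da$. For $g$ and $r$ as above, choose $c_d\in C(g,r)$ such that $\|y_d-c_d\|/\varepsilon_d\to0$. Then
$$x_d=(1-\varepsilon_d)c_d+\varepsilon_da_d,\quad\text{where}\quad a_d:=a+\frac{1-\varepsilon_d}{\varepsilon_d}(y_d-c_d)\to a.$$
Since $g$ is continuous at $a$, we have $g(x_d)\le(1-\varepsilon_d)r+\varepsilon_dg(a_d)\to r$. Therefore
$$\limsup_dg(x_d)\le g^{**}(t^{**})\tag{7.3}$$
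for all $g\in\mathcal G'$. By convexity and (7.1), inequality (7.3) also holds for $g=f$.

Now let $g\in\mathcal G\cup\{f\}$ and $x^*\in W_g$. Applying (7.3) to $\pm x^*$ gives $\langle x_d,x^*\rangle\to\langle x^*,t^{**}\rangle$. Since $g(x_d)\ge\langle x_d,x^*\rangle-g^*(x^*)$, it follows from (7.2) that $\liminf_dg(x_d)\ge g^{**}(t^{**})$. ▌

With $t^{**}$ and $R$ as before, write
$$\Omega:=B^*\times[-R,R],\qquad M:=\{(x^*,s)\in\Omega:\ \langle x^*,t^{**}\rangle\le s\}.$$

**Lemma 8.** *Let $t^{**}\in E^{**}$. Let $(L_d)_{d\in D}$ be a net of nonempty compact subsets of $\Omega$ with $h_{L_d}^{**}(t^{**})\le0$, and let $(\varepsilon_d)_{d\in D}$ be a net in $(0,1)$ that tends to $0$. Suppose that each compact convex subset of $M$ is contained in $L_d$ for all large $d$. Then, for every $f\in\mathcal{PCLSC}(E)$, the family $\mathcal{CC}(E)\cup\{f\}$ has a recovery net at $t^{**}$ indexed by $D$.*

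**Proof.** Use Lemma 2 to choose $y_d\in E$ with $h_{L_d}(y_d)<\varepsilon_d^2$ and, if $f^{**}(t^{**})$ is finite, with $f(y_d)<f^{**}(t^{**})+\varepsilon_d$.

Let $C\in\mathcal C$. The set $L:=\{(x^*,s)\in\Omega:\sup_Cx^*\le s\}$ is a compact convex subset of $M$, and $h_L=\operatorname{dist}(\cdot,C)$ by the Hahn–Banach theorem. So, for all large $d$,
$$\operatorname{dist}(y_d,C)\le h_{L_d}(y_d)<\varepsilon_d^2.$$
Thus (7.1) holds, and Lemma 7 applies with $\mathcal G:=\mathcal{CC}(E)$. ▌

**Lemma 9.** *Let $Q_0$ and $Q_1$ be dense subsets of a nonempty compact metric space $P$. For $i=0,1$, let $(F^i_\sigma)_{\sigma\in\mathbb N^{\mathbb N}}$ be closed subsets of $P$ that increase with $\sigma$, and suppose that each compact subset of $Q_i$ lies in some $F_\sigma^i$. Then $F^0_\tau\cap F^1_\tau\ne\emptyset$ for some $\tau$.*

**Proof.** Let $U\subset P$ be open and nonempty, and let $s$ be a finite sequence in $\mathbb N$. Call $(U,s)$ *$i$–good* if each compact subset of $Q_i\cap U$ lies in $F^i_\sigma$ for some $\sigma$ that extends $s$. The pair $(P,\emptyset)$ is $i$–good, and goodness is preserved when $U$ shrinks.

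We claim that if $(U,s)$ is $i$–good, then $(V,s^\frown k)$ is $i$–good for some nonempty open $V\subset U$ and some $k\in\mathbb N$. Suppose not, and fix $q\in Q_i\cap U$. For each $k$ there is a compact set $K_k\subset Q_i\cap U$, contained in the ball of radius $1/k$ about $q$, that lies in no $F^i_\sigma$ with $\sigma$ extending $s^\frown k$. The set $\{q\}\cup\bigcup_kK_k$ is a compact subset of $Q_i\cap U$, so it lies in some $F_\sigma^i$ with $\sigma$ extending $s$. But this $\sigma$ extends some $s^\frown k$, a contradiction.

Apply the claim alternately with $i=0$ and $i=1$. We obtain $\sigma^0,\sigma^1\in\mathbb N^{\mathbb N}$ and nonempty open sets $V_n$, with $\overline{V_{n+1}}\subset V_n$ and diameters tending to $0$, such that $(V_n,\sigma^i|_n)$ is $i$–good for both $i$. Let $p$ be the common point of the $V_n$.

Choose $q_n^i\in Q_i\cap V_n$, and then choose $\sigma_n^i$ extending $\sigma^i|_n$ with $q_n^i\in F^i_{\sigma_n^i}$. Since $\sigma_n^i(k)=\sigma^i(k)$ for $n\ge k$, the number $\tau(k):=\max_{n,i}\sigma_n^i(k)$ is finite. Now $q_n^i\in F_\tau^i$ and $q_n^i\to p$, so $p\in F_\tau^0\cap F_\tau^1$. ▌

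**Theorem 10.** *Let $E$ be separable and $t^{**}\in E^{**}\setminus E$.*

*(a) If $D$ indexes a recovery net at $t^{**}$ for the Lipschitz convex functions, then $D$ dominates $\mathbb N^{\mathbb N}$. In particular, $|D|\ge\mathfrak d$, and $D$ is not totally ordered.*

*(b) There is a universal recovery net at $t^{**}$ indexed by $\mathbb N^{\mathbb N}$ if, and only if, $t^{**}$ is the weak\* limit of a sequence in $E$. In that case, the net can be chosen to recover any one given $f\in\mathcal{PCLSC}(E)$ as well.*

**Proof.** (a) Apply Lemma 6 with $S:=\mathbb N^{\mathbb N}$. The range of $\Phi$ is cofinal, so $|D|\ge\mathfrak d$. If this range were totally ordered, then any sequence in it whose first coordinates tend to $\infty$ would be cofinal. This is impossible, since $\mathfrak d>\aleph_0$.

(b) Suppose first that $u_k\in E$ and $u_k\to t^{**}$ weak*. Then
$$M=\bigcap_{m\in\mathbb N}\ \bigcup_{k\ge m}\{(x^*,s)\in\Omega:\ \langle u_k,x^*\rangle<s+1/m\}.$$
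Hence $\Omega\setminus M$ is the union of a sequence of closed sets $Z_m$. Let $\rho$ be a metric for $\Omega$, with the convention $\rho(\omega,\emptyset)=\infty$, and put
$$L_\sigma:=\{(0,0)\}\cup\{\omega\in\Omega:\ \rho(\omega,Z_m)\ge1/\sigma(m)\text{ for all }m\},\qquad\varepsilon_\sigma:=\frac1{\sigma(1)+1}.$$
The $L_\sigma$ are compact subsets of $M$. They increase with $\sigma$, and every compact subset of $M$ lies in one of them. From Lemma 3(b), $h_{L_\sigma}^{**}(t^{**})\le0$. Lemma 8 now supplies the net.

Suppose, conversely, that $(x_\sigma)_{\sigma\in\mathbb N^{\mathbb N}}$ is a universal recovery net at $t^{**}$, but that $t^{**}$ is not the weak* limit of a sequence in $E$. Take $P$, $a$ and $b$ from Theorem 1(b). Choose countable dense subsets $Q_0,Q_1$ of $P$ with $t^{**}<a$ on $Q_0$ and $t^{**}>b$ on $Q_1$. Let $a<a'<b'<b$, and put
$$\begin{aligned}F_\sigma^0&:=\{x^*\in P:\ \langle x_\tau,x^*\rangle\le a'\text{ for all }\tau\ge\sigma\},\\ F_\sigma^1&:=\{x^*\in P:\ \langle x_\tau,x^*\rangle\ge b'\text{ for all }\tau\ge\sigma\}.\end{aligned}$$
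These sets are closed and increase with $\sigma$.

A nonempty compact set $K\subset Q_0$ is countable, so Lemma 3(a) gives $h_{K\times\{0\}}^{**}(t^{**})\le a$. Thus $h_{K\times\{0\}}(x_\tau)\le a'$ for all large $\tau$, which means that $K$ lies in some $F_\sigma^0$. The same argument, applied to $(-K)\times\{0\}$, shows that each compact $K\subset Q_1$ lies in some $F_\sigma^1$. Since $F_\tau^0\cap F_\tau^1=\emptyset$ for all $\tau$, this contradicts Lemma 9. ▌

**Theorem 11.** *Let $E$ be separable, and let $D$ be a directed set.*

*(a) If $E$ is reflexive, then $D$ is adequate.*

*(b) If $E$ is nonreflexive and does not contain $\ell^1$, then $D$ is adequate if, and only if, $D$ dominates $\mathbb N^{\mathbb N}$.*

*(c) If $E$ contains $\ell^1$, then $D$ is adequate if, and only if, $D$ dominates $\mathcal K(X)$ for every $X\subset[0,1]$.*

*The least cardinality of an adequate set is $1$, $\mathfrak d$ and $\mathfrak c$, respectively. The conditions remain necessary if only the Lipschitz convex functions are to be recovered. They remain sufficient if one given $f\in\mathcal{PCLSC}(E)$ is to be recovered along with $\mathcal{CC}(E)$.*

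**Proof.** At points of $E$ we can use constant nets. This proves (a), and (b) then follows from Theorems 10 and 1(a).

*Necessity in (c).* Let $X\subset[0,1]$, and let $T:E\to C[0,1]$ be the surjection of Theorem 1(c). Each $K\in\mathcal K(X)$ defines an element $\mu\mapsto\mu(K)$ of the unit ball of $C[0,1]^{**}$. Let $\xi$ be a weak* cluster point of this net. Then $\langle\mu,\xi\rangle=1$ for every probability measure $\mu$ carried by a compact subset of $X$, and $\langle\delta_s,\xi\rangle=0$ for $s\notin X$. Since $T^{**}$ is surjective, we can choose $t^{**}$ with $T^{**}t^{**}=\xi$.

For nonempty $K\in\mathcal K(X)$, put
$$g_K(x):=\max_{s\in K}\big[-(Tx)(s)\big].$$
Then $g_K=h_L$, where $L$ is the compact convex set of pairs $(-T^*\mu,0)$ with $\mu$ a probability measure on $K$. From Lemma 3(a), $g_K^{**}(t^{**})=-1$.

Let $(x_d)_{d\in D}$ be a recovery net at $t^{**}$ for the Lipschitz convex functions, and put
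$$\Phi(d):=\{s\in[0,1]:\ (Tx_{d'})(s)\ge\tfrac12\text{ for all }d'\ge d\}.$$
These sets are compact and increase with $d$. If $s\notin X$ then $(Tx_d)(s)\to0$, so $\Phi(d)\subset X$. Since $g_K(x_d)\to-1$, each $K\in\mathcal K(X)$ lies in some $\Phi(d)$. Thus $D$ dominates $\mathcal K(X)$.

*Sufficiency in (c).* Let $t^{**}\in E^{**}$. Lemma 3(b) is no longer available, so we shall arrange to use Lemma 3(a). Let $\mathcal L$ be the set of nonempty compact convex subsets of $M$, with the Hausdorff metric. It is a separable metric space, so $|\mathcal L|\le\mathfrak c$. Fix a Bernstein set $B\subset[0,1]$; thus $|B|=\mathfrak c$ and every compact subset of $B$ is countable. Let $\beta:\mathcal L\to B$ be injective, and consider the separable metrizable space
$$Y:=\{(L,\beta(L),n):\ L\in\mathcal L,\ n\in\mathbb N\}\subset\mathcal L\times B\times\mathbb N.$$

Let $K\in\mathcal K(Y)$. Its projection $\mathcal L_K$ on $\mathcal L$ is compact. It is also countable, because $\beta(\mathcal L_K)$ is the projection of $K$ on $B$, and so is compact. The union of a compact family of compact sets is compact. Hence
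$$L_K:=\{(0,0)\}\cup\textstyle\bigcup\mathcal L_K$$
is a compact subset of $M$ and a countable union of compact convex sets. From Lemma 3(a), $h_{L_K}^{**}(t^{**})\le0$. Put $\varepsilon_K:=1/(n_K+2)$, where $n_K$ is the largest third coordinate of a point of $K$, and $n_\emptyset:=0$. Lemma 8 now gives a recovery net for $\mathcal{CC}(E)\cup\{f\}$ indexed by $\mathcal K(Y)$.

Embed $Y$ in the Hilbert cube, let $\pi$ be a continuous map of the Cantor set onto the cube, and put $X:=\pi^{-1}(Y)\subset[0,1]$. The map $K\mapsto\pi(K)$ preserves order and carries $\mathcal K(X)$ onto $\mathcal K(Y)$. So $D$ dominates $\mathcal K(Y)$, and we pass to a subnet indexed by $D$.

*Cardinalities.* In case (b), an adequate set has at least $\mathfrak d$ elements, and every cofinal subset of $\mathbb N^{\mathbb N}$ is adequate. In case (c), an adequate set dominates $\mathcal K(B)$. Since $B$ cannot be covered by fewer than $\mathfrak c$ countable sets, an adequate set has at least $\mathfrak c$ elements. On the other hand, $|\mathcal K(X)|\le\mathfrak c$ for all $X\subset[0,1]$. Taking finite unions, we see that the directed set of finite subsets of $\mathbb R$ dominates every such $\mathcal K(X)$. ▌

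The convergence in the next result is the one used to define type (ED) in [16].

**Corollary 12.** *Let $E$ be separable. A directed set $D$ is adequate for $E$ if, and only if, it has the following property. Whenever $f\in\mathcal{PCLSC}(E)$, $w^*\in E^*$ and $t^{**}\in\partial f^*(w^*)$, there is a net $(z_d,z_d^*)_{d\in D}$ in the graph of $\partial f$ such that $\|z_d^*-w^*\|\to0$ and $g(z_d)\to g^{**}(t^{**})$ for every convex $g:E\to\mathbb R$ that is Lipschitz on bounded sets.*

**Proof.** Let $D$ be adequate. By Theorem 11, there is a recovery net $(x_d)_{d\in D}$ for $\mathcal{CC}(E)\cup\{f\}$ at $t^{**}$. It is eventually bounded, and
$$\eta_d:=f(x_d)+f^*(w^*)-\langle x_d,w^*\rangle\to f^{**}(t^{**})+f^*(w^*)-\langle w^*,t^{**}\rangle=0.$$
When $\eta_d$ is finite, the Brøndsted–Rockafellar theorem [6] gives $(z_d,z_d^*)$ in the graph of $\partial f$ with $\|z_d-x_d\|\le\sqrt{\eta_d}$ and $\|z_d^*-w^*\|\le\sqrt{\eta_d}$. For the other $d$, take any point of the graph. This net is as required.

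For the converse, take $f:=0$ and $w^*:=0$, so that $\partial f^*(w^*)=E^{**}$. Then $D$ indexes a recovery net for the Lipschitz convex functions at every point, and so $D$ is adequate by Theorem 11. ▌

## The number of functions that a sequence can recover

A family of sets is *centered* if each of its finite subfamilies has nonempty intersection. Let $\mathfrak p_{\rm co}$ be the least cardinality of a centered family $\mathcal A$ of subsets of a countable set for which there is no sequence $(\mu_n)$ of probability measures on that set with
$$\mu_n(A)\to1\quad\text{for all }A\in\mathcal A.$$
By truncation, it makes no difference to require the $\mu_n$ to have finite support. If we allow only point masses, we obtain the usual pseudo-intersection number $\mathfrak p$. Thus $\aleph_1\le\mathfrak p\le\mathfrak p_{\rm co}$. We claim no novelty for the following estimates (compare [3]).

**Lemma 13.** *(a) $\mathfrak p_{\rm co}\le\mathfrak b$. (b) If $2^{\aleph_1}>\mathfrak c$ then $\mathfrak p_{\rm co}=\aleph_1$.*

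**Proof.** (a) Let $S$ be an unbounded set of $\mathfrak b$ nondecreasing elements of $\mathbb N^{\mathbb N}$. The sets
$$A_k:=\{(i,j):i\ge k\}\quad(k\in\mathbb N),\qquad A_\sigma:=\{(i,j):j\ge\sigma(i)\}\quad(\sigma\in S)$$
form a centered family in $\mathbb N^2$. Suppose that measures $\mu_n$ as above exist. Passing to a subsequence, assume that $\mu_n(A_n)>\frac34$. Choose $\tau(n)$ with $\mu_n\{(i,j):j\le\tau(n)\}>\frac34$.

If $\sigma\in S$ and $n$ is large then $\mu_n(A_\sigma)>\frac12$, so these three sets have a common point $(i,j)$. Then $\sigma(n)\le\sigma(i)\le j\le\tau(n)$. Thus $S$ is bounded by $\tau$, a contradiction.

(b) Let $(A_\alpha)_{\alpha<\omega_1}$ be an independent family of subsets of $\mathbb N$. For each $J\subset\omega_1$, the sets $A_\alpha$ $(\alpha\in J)$ and $\mathbb N\setminus A_\alpha$ $(\alpha\notin J)$ form a centered family. No sequence of measures serves two different sets $J$, and there are only $\mathfrak c$ such sequences. So some $J$ is served by none. ▌

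For a cardinal $\kappa$, consider the following sequential version of (0.3).

$(\mathcal S_\kappa)$ *Whenever $f\in\mathcal{PCLSC}(E)$, $\mathcal G\subset\mathcal{CC}(E)$ and $|\mathcal G|\le\kappa$, the family $\mathcal G\cup\{f\}$ has a recovery sequence at every point of $E^{**}$.*

The sequence is not required to converge weak*. If $E$ is reflexive, then $(\mathcal S_\kappa)$ holds for all $\kappa$.

**Theorem 14.** *Let $E$ be separable and nonreflexive.*

*(a) If $E$ does not contain $\ell^1$, then $(\mathcal S_\kappa)$ holds if, and only if, $\kappa<\mathfrak b$.*

*(b) If $E$ contains $\ell^1$, then $(\mathcal S_\kappa)$ holds if, and only if, $\kappa<\mathfrak p_{\rm co}$.*

*In both cases, the counterexample can be taken to have $f=0$ and to consist of Lipschitz functions.*

**Proof.** (a) Let $t^{**}\notin E$, and let $S\subset\mathbb N^{\mathbb N}$ be unbounded with $|S|=\mathfrak b$. If the family (6.1) had a recovery sequence at $t^{**}$ then, with $\Phi$ as in Lemma 6, $S$ would be bounded by $k\mapsto\Phi(k)(k)$. So $(\mathcal S_{\mathfrak b})$ fails.

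Now let $|\mathcal G|<\mathfrak b$ and $t^{**}\in E^{**}$. By Theorem 11(b), $\mathcal G\cup\{f\}$ has a recovery net $(x_\sigma)_{\sigma\in\mathbb N^{\mathbb N}}$ at $t^{**}$. For each $g\in\mathcal G\cup\{f\}$, let $(U_{g,m})_{m\in\mathbb N}$ be a neighborhood base at $g^{**}(t^{**})$ in $\mathbb R\cup\{\infty\}$. Choose $\sigma_{g,m}$ such that $g(x_\sigma)\in U_{g,m}$ for all $\sigma\ge\sigma_{g,m}$.

There are fewer than $\mathfrak b$ of the $\sigma_{g,m}$, so they are bounded by some $\tau$. Put $\tau_n(k):=\tau(k)+n$. For each $g$ and $m$, we have $\tau_n\ge\sigma_{g,m}$ in every coordinate once $n$ is large. Hence $(x_{\tau_n})$ is a recovery sequence.

(b) Let $(u_k)$ be a bounded sequence in $E$, and let $\theta>0$ be such that $\|\sum_k\lambda_ku_k\|\ge\theta\sum_k|\lambda_k|$ for all finite sums. Let $\mathcal A$ be a family of $\mathfrak p_{\rm co}$ subsets of $\mathbb N$ as in the definition of $\mathfrak p_{\rm co}$, with $\mathbb N\in\mathcal A$. Let $t^{**}$ be the weak* limit of $(u_k)$ along an ultrafilter containing $\mathcal A$, and put
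$$g_A:=\operatorname{dist}\big(\cdot,\operatorname{co}\{u_k:k\in A\}\big)\quad(A\in\mathcal A).$$
Since $g_A\ge0$, it follows from (0.1) that $g_A^{**}(t^{**})=0$.

Suppose that $(x_n)$ is a recovery sequence for these functions. Since $g_{\mathbb N}(x_n)\to0$, there are finitely supported probability measures $\mu_n$ such that $y_n:=\sum_k\mu_n(\{k\})u_k$ satisfies $\|x_n-y_n\|\to0$. Then
$$\theta\,\mu_n(\mathbb N\setminus A)\le g_A(y_n)\to0\quad(A\in\mathcal A),$$
contrary to the choice of $\mathcal A$. So $(\mathcal S_{\mathfrak p_{\rm co}})$ fails.

Now let $|\mathcal G|<\mathfrak p_{\rm co}$ and $t^{**}\in E^{**}$, and take $\mathcal C_0$ from Lemma 7. We shall verify (7.1) with $D:=\mathbb N$. Put $f_0:=f$ if $f^{**}(t^{**})$ is finite, and $f_0:=0$ otherwise. Let $r:=f_0^{**}(t^{**})$ and
$$V:=\{x\in E:\ \|x\|\le R,\ f_0(x)<r+1\}.$$
Choose a countable set $Z\subset V$ such that the graph of $f_0|_Z$ is dense in the graph of $f_0|_V$. If $C\in\mathcal C_0$, the biconjugate of $\operatorname{dist}(\cdot,C)$ vanishes at $t^{**}$, by (0.1). So Lemma 2 shows that the sets
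$$A(C,k):=\{z\in Z:\ \operatorname{dist}(z,C)<1/k,\ f_0(z)<r+1/k\}\quad(C\in\mathcal C_0,\ k\in\mathbb N)$$
form a centered family. There are fewer than $\mathfrak p_{\rm co}$ of them. Hence there are finitely supported probability measures $\mu_n$ on $Z$ with $\mu_n(A(C,k))\to1$ for all $C$ and $k$.

Let $y_n$ be the barycenter of $\mu_n$. By convexity,
$$\operatorname{dist}(y_n,C)\le\tfrac1k+2R\,\mu_n\big(Z\setminus A(C,k)\big),\qquad f_0(y_n)\le r+\tfrac1k+\mu_n\big(Z\setminus A(C,k)\big).$$
Thus $\limsup_nf(y_n)\le f^{**}(t^{**})$, and $\operatorname{dist}(y_n,C)\to0$ for all $C\in\mathcal C_0$.

It remains to choose the $\varepsilon_n$. For $C\in\mathcal C_0$, take $\sigma_C\in\mathbb N^{\mathbb N}$ such that $\operatorname{dist}(y_n,C)\le1/k^2$ whenever $n\ge\sigma_C(k)$. By Lemma 13(a), the $\sigma_C$ are bounded by some strictly increasing $\tau$. Put $\varepsilon_n:=1/(k+1)$ for $\tau(k)\le n<\tau(k+1)$, and $\varepsilon_n:=\frac12$ for $n<\tau(1)$. If $C\in\mathcal C_0$, $k$ is large and $\tau(k)\le n<\tau(k+1)$, then
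$$\operatorname{dist}(y_n,C)/\varepsilon_n\le(k+1)/k^2.$$
So (7.1) holds, and Lemma 7 gives the recovery sequence. ▌

**Remark 15.** The class of separable spaces that satisfy $(\mathcal S_{\aleph_1})$ depends on the axioms of set theory. Under the continuum hypothesis, $\mathfrak p_{\rm co}=\mathfrak b=\aleph_1$, and the class consists of the reflexive spaces. Under Martin's axiom with $\mathfrak c>\aleph_1$, we have $\mathfrak p>\aleph_1$ (see [2]), and the class contains every separable space.

If $\mathfrak b=\mathfrak c=\aleph_2<2^{\aleph_1}$ then, by Lemma 13(b), the class consists of the spaces that do not contain $\ell^1$. This situation is obtained by a finite support iteration of Hechler forcing of length $\omega_2$ over a model in which $\mathfrak c=\aleph_1$ and $2^{\aleph_1}=\aleph_3$.

**Remark 16.** Theorem 6 of [10] gives $(f\vee g)^{**}=f^{**}\vee g^{**}$ for $f,g\in\mathcal{PCLSC}(E)$ under the Attouch–Brézis condition that $\bigcup_{\lambda>0}\lambda(\operatorname{dom}f-\operatorname{dom}g)$ be a closed subspace. That condition cannot take the place of continuity in our positive results.

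Let $E$ be separable and $t^{**}\in E^{**}\setminus E$. The kernel of $t^{**}$ separates the points of $E$, and hence so does a weak* dense sequence $(y_k^*)$ in $B^*\cap\ker t^{**}$. For $0<s\le\frac12$, let $H_s\subset E$ be the kernel of $\sum_ks^ky_k^*$. Let $I_s$ be $0$ on $H_s$ and $\infty$ elsewhere, so that $I_s^{**}(t^{**})=0$. Finite intersections of the $H_s$ are closed subspaces of finite codimension. Consequently, any two finite maxima formed from the $I_s$ and the norm satisfy the Attouch–Brézis condition.

A nonzero $x\in E$ lies in only finitely many $H_s$, because $\sum_k\langle x,y_k^*\rangle s^k$ is a nonzero power series with radius of convergence at least $1$. Let $S\subset(0,\frac12]$ be uncountable, and let $(x_d)_{d\in D}$ be a recovery net at $t^{**}$ for the norm and the functions $I_s$ $(s\in S)$. Choose $d_s$ such that $x_d\in H_s$ for all $d\ge d_s$. Since $x_d\ne0$ for large $d$, no element of $D$ lies above $d_s$ for infinitely many $s$.

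This excludes $D=\mathbb N$. It also excludes $D=\mathbb N^{\mathbb N}$: in that case there would be distinct $s_1,s_2,\ldots\in S$ such that $(d_{s_n})$ converges coordinatewise, and such a sequence has an upper bound. Thus, in ZFC, $\aleph_1$ of these functions defeat both index sets.

**Remark 17.** The necessity assertions in Theorems 11 and 14 hold without separability. Let $F$ be a closed subspace of $E$ and $t^{**}\in F^{**}\subset E^{**}$. A convex $\lambda$–Lipschitz function $g$ on $F$ extends to $E$ by
$$\tilde g(x):=\inf_{y\in F}\big[g(y)+\lambda\|x-y\|\big].$$
Here $\tilde g^*(x^*)=g^*(x^*|_F)$ for $\|x^*\|\le\lambda$, and $\tilde g^*=\infty$ elsewhere. So $\tilde g^{**}(t^{**})=g^{**}(t^{**})$, by the Hahn–Banach theorem.

Suppose that $(x_d)$ recovers $\operatorname{dist}(\cdot,F)$ and a family of such extensions at $t^{**}$. Choose $y_d\in F$ with $\|x_d-y_d\|\le2\operatorname{dist}(x_d,F)$. Then $\|x_d-y_d\|\to0$, and $(y_d)$ recovers the original family. It remains to take for $F$ a separable nonreflexive subspace of $E$, or a copy of $\ell^1$.

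The positive results do need separability. The space $c_0(\Gamma)$ does not contain $\ell^1$. However, if $|\Gamma|>\mathfrak c$, then every net in $c_0(\Gamma)$ indexed by $\mathbb N^{\mathbb N}$ vanishes identically in some coordinate. Such a net cannot recover even the coordinate functionals at the constant function $1\in\ell^\infty(\Gamma)$.
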